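# An exact exchange rate between edges and labels in the Contextual Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal clustering rates for networks with node covariates are known when the covariate laws are given or belong to particular parametric models. We let them range over an arbitrary family and ask how large a labelled training set the graph can replace. We determine this size exactly, for every target error down to exact recovery and every diverging degree up to order $\log n$. Below an explicit fraction $c^*$ of the number of nodes, every supervised guarantee yields a clustering guarantee. Above it, this fails for some family. For example, in a graph of degree $o(\log n)$ each node is worth $\mathrm{KL}/\log n$ labels for exact recovery, where $\mathrm{KL}$ is the smallest Kullback–Leibler divergence between two connectivity profiles. As a consequence, we obtain the optimal misclustering exponent and the exact recovery threshold for every family that can be learned from sufficiently few labels, however weak the graph. The results are information-theoretic.

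## 1 Introduction

In the Contextual Stochastic Block Model (CSBM), the community of a node governs both its edges and its covariates. Braun, Tyagi and Biernacki (2022) found the optimal misclustering rate for a symmetric graph of logarithmic degree with isotropic Gaussian covariates. Their motivating question was what side information adds to a graph when it is used optimally. They left other kinds of covariates, and sparser graphs, open.

Their rate, like other sharp rates in this area, is the error of classifying one node when all other labels are known. If the covariate laws are unknown, those labels also serve as a training set, which a clustering procedure does not have. A general answer to their question therefore depends on how much training data the graph can replace.

One can train on labels guessed from the graph. If the degrees are of order $L$, about a fraction $e^{-DL}$ of these labels remain wrong after the doubtful nodes are discarded, where $DL$ is the divergence $\mathrm{KL}$ above. This noise matters little when the target error is larger than $e^{-DL}$. But side information is most valuable when it brings the error far below that level. The training set then contains many more mistakes than the final answer is allowed to contain. This regime is our main subject.

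**Our contributions.**

- Suppose that a supervised classifier reaches error $e^{-(s+\Delta)L}$ from $m$ labelled examples. We show that clustering can reach error $e^{-(1-o(1))sL}$ as soon as $m\le(1-\delta)c^*n$, where $c^*=c^*(s,\Delta)$ is given by (2). The covariate family is arbitrary (Theorem 2).
- We show that $c^*$ cannot be increased when $s>D$ (Theorem 3). For $s\le D$ it equals one.
- We deduce the exact value of the graph for exact recovery (Corollary 1). We also show that clustering attains the full supervised exponent, with no restriction in terms of $D$, whenever $m=o(n/s)$ (Corollary 2). This gives optimal rates for high-dimensional discrete covariates and for semiparametric models.

**Related work.** Abbe and Sandon (2015) found the exact recovery threshold without covariates. Gaussian covariates were treated by Abbe, Fan and Wang (2022) for two communities, and by Braun et al. (2022). Saad and Nosratinia (2018), Dreveton, Fernandes and Figueiredo (2023), and Asadi et al. (2026) give thresholds for more general side information, with likelihoods computed from the true laws. Weng and Feng (2016) prove consistency in a logistic model. Xu, Jog and Loh (2020) adapt to unknown smooth laws of edge weights.

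Using one view of the data to label another is the co-training idea of Blum and Mitchell (1998). Blanchard et al. (2016) prove general consistency results for it.

Our proof compares noise with erasures, one coordinate at a time. This device comes from the theory of "less noisy" channels (Körner and Marton, 1977; Polyanskiy and Wu, 2017). Hązła, Samorodnitsky and Sberlo (2021) pass from erasures to errors for linear codes. We also use the chain-rule argument of Yang and Barron (1999), and a change of measure in the style of Verdú and Han (1994). The new ingredients are a sharp comparison that holds only in the presence of a good classifier (Lemma 1), and an induction that keeps such a classifier available while the labels are removed.

**Notation.** Let $\varphi(u,v)=u\log(u/v)-u+v$. Entropy and mutual information are written $H$ and $I$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Constants $C$ and asymptotic notation may depend on the graph parameters and on the fixed constants in each statement. In the upper bounds they never depend on the covariate family or on a prior.

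## 2 The statistical framework

**The graph.** Fix $K\ge2$, a positive probability vector $\pi$, and a symmetric $K\times K$ matrix $Q$ with positive entries and distinct rows. Let $L=L_n\to\infty$ with $L=O(\log n)$. These parameters are known. The labels $z_1,\dots,z_n$ are i.i.d. with law $\pi$. Given $z$, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $Q_{z_iz_j}L/n$.

**The covariates.** Given $z$, the $X_i\sim F_{z_i}$ are independent of each other and of $A$. The tuple $F=(F_1,\dots,F_K)$ is an unknown member of a given family $\mathcal F_n$. All laws in the family have densities $f_a$ with respect to a σ-finite measure $\nu$, on a space that may depend on $n$.

Let $\mathrm{Aut}$ be the group of permutations of $[K]$ preserving $\pi$ and $Q$. We take $\mathcal F_n$ to be closed under $\mathrm{Aut}$, which does not change the clustering problem. Nothing else is assumed.

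**The misclustering rate** is
$$r(\hat z,z)=\frac1n\min_\sigma\#\{i:\hat z_i\ne\sigma(z_i)\},$$
with the minimum over all permutations of $[K]$. Exact recovery means that $r(\hat z,z)=0$ w.h.p., uniformly over $\mathcal F_n$.

**The supervised benchmark.** Put $\lambda_a=(\pi_kQ_{ak})_k$ and $P_a=\bigotimes_k\mathrm{Poisson}(L\lambda_{ak})$. This is the usual approximation to the law of the *profile* of a node of community $a$, that is, its numbers of neighbours in the $K$ communities.

A supervised rule receives $m$ independent pairs $(z_i,X_i)$. It must then predict $z\sim\pi$ from $(X,Y)\sim F_z\otimes P_z$. Let $R_n(m)$ be the minimax error probability over $\mathcal F_n$, with randomized rules allowed. Let $R^*(F)$ be the Bayes error when $F$ is known.

## 3 How many labels is a graph worth?

### 3.1 The exchange rate

For $a\ne b$ and $\tau\ge0$, define
$$D_{ab}=\sum_k\varphi(\lambda_{ak},\lambda_{bk}),\qquad
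E_{ab}(\tau)=\max_{t\in[0,1]}\Big\{\sum_k\big[(1-t)\lambda_{ak}+t\lambda_{bk}-\lambda_{ak}^{1-t}\lambda_{bk}^{t}\big]-t\tau\Big\}.\tag{1}$$
Let $D=\min_{a\neq b}D_{ab}$. Here $LD_{ab}=\mathrm{KL}(P_a\|P_b)$, and $E_{ab}(0)$ is the Chernoff–Hellinger divergence of Abbe and Sandon. The function $E_{ab}$ decreases continuously and strictly on $[0,D_{ab}]$ and vanishes at $D_{ab}$ (Lemma 2).

Throughout, $\Delta>0$ is a constant and $s=s_n$ is bounded away from zero, with $sL=O(\log n)$. Set $\tau_{ab}=\min\{\tau\ge0:E_{ab}(\tau)\le\Delta\}$, so that $\tau_{ab}<D_{ab}$. The **exchange rate** is
$$c^*(s,\Delta)=\min_{a\ne b}\ \frac{D_{ab}-\tau_{ab}}{\max(s,D_{ab})-\tau_{ab}}.\tag{2}$$
We always have $c^*\asymp1/s$. If $\Delta\ge\Delta_0:=\max_{a\ne b}E_{ab}(0)$, then $c^*=\min(1,D/s)$.

Here is the intuition for (2). Suppose that a fraction $e^{-sL}$ of community $a$ has covariates resembling those of community $b$. These nodes lie in an unknown region, inside which label $a$ has frequency $e^{-\tau L}$. Once the region is known, the error is $e^{-(s+E_{ab}(\tau))L}$. Each such node carries $(s-\tau)L$ nats about the region if its label is seen, and $(D_{ab}-\tau)L$ nats if only its edges are seen. The ratio is (2). Our main theorem says that no family behaves worse than this example.

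### 3.2 The estimator

The estimator uses the graph to simulate a sample with noisy labels. Fix a sequence $\eta_n\to0$. Put $\varepsilon_{ab}=e^{-(D_{ab}-\eta_n)L}$ for $a\ne b$, and $\varepsilon_{aa}=1$. Let $\mathcal W$ be the set of probability distributions $W$ on $[K]^2$ with
$$|W_{aa}-\pi_a|\le\eta_n,\qquad W_{ab}\le\varepsilon_{ab}W_{bb}.\tag{3}$$
Under $(F,W)$, a triple $(h,z,X)$ has $\mathbb P(h=a,z=b)=W_{ab}$, and $X\sim F_z$ given $(h,z)$. A *clean* example reveals the whole triple. A *noisy* example reveals only $(h,X)$.

Theorem 1 below supplies a classification rule $\hat g$ trained on $n_1=\lfloor(1-\delta/2)n\rfloor$ noisy examples.

> **Algorithm 1**
>
> 1. Split $[n]$ into $J=\lceil\log L\rceil$ blocks of nearly equal size. For each set $V$ obtained by deleting at most two blocks, compute a rough labelling $\tilde z^V$ from the subgraph on $V$ (Lemma 3). Permute its classes to agree best with $\tilde z^{[n]}$. For $i\notin V$, let $Y_i^V$ count the neighbours of $i$ in each class of $\tilde z^V$.
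> 2. For each block $B$:
>    - For each node $i$ of another block $B'$, take $V=(B\cup B')^c$. Set $h_i=a$ if $\|Y_i^V-L\lambda_a\|_\infty\le L/\sqrt J$. Discard $i$ if there is no such $a$.
>    - Draw $n_1$ retained nodes without replacement, and train $\hat g$ on their pairs $(h_i,X_i)$.
>    - For $i\in B$, output $\hat z_i=\hat g(X_i,Y_i^{B^c})$.

If a step cannot be carried out, the output is arbitrary.

**Remark 1.** The rule $\hat g$ comes from a minimax theorem. We make no claim about running time.

## 4 Theoretical analysis

Section 4.1 solves the problem with noisy labels. Section 4.2 transfers the result to the graph, Section 4.3 gives the lower bounds, and Section 4.4 draws the consequences. Proofs not given here are in the supplementary material.

### 4.1 Analysis principle

Call a quantity *negligible* if it is at most $e^{-(1-o(1))sL}$.

**Theorem 1.** *Fix $\delta\in(0,1)$. Suppose that $R_n(m)\le e^{-(s+\Delta)L}$ for some $m\le(1-\delta)c^*n$. Then there is a rule $\hat g$, trained on $n_1$ independent noisy examples, whose error in predicting $z\sim\pi$ from $(X,Y)\sim F_z\otimes P_z$ is negligible, uniformly over $(F,W)\in\mathcal F_n\times\mathcal W$.*

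Put a finitely supported prior on $(F,W)$, and let the triples be i.i.d. given $(F,W)$. For $u\in\mathbb R_+^K$, define
$$\mathsf B(u)=\sum_{a\ne b}\sum_y\min\{u_aP_a(y),u_bP_b(y)\},\qquad
\mathsf T(u)=\sum_{a\ne b}\min\{u_a,e^{-\tau_{ab}L}u_b\}.$$
Up to a factor $K^2$, $\mathsf B(u)$ is the Bayes error for testing among the $P_a$ with weights $u$.

For data $\mathcal G$, the predictive density of a fresh triple is $q_{ab}(x)=\mathbb E[W_{ab}f_b(x)\mid\mathcal G]$. We measure the quality of the data by the **potential**
$$\rho(\mathcal G)=\mathbb E\int(\mathsf B+\mathsf T)\big(q_{11}(x),\dots,q_{KK}(x)\big)\,d\nu(x).$$
It is bounded by a constant. Since $\mathsf B+\mathsf T$ is concave, more data can only decrease it. Writing $\rho(k,j)$ for the potential of $k$ clean and $j$ noisy examples, we thus have
$$\rho(k',j')\le\rho(k,j)\quad\text{if } k'\ge k\text{ and }k'+j'\ge k+j.\tag{4}$$

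**Lemma 1 (exchange inequality).** *Let $U$ take finitely many values. Let the triple $(h,z,X)$ be independent of $(\mathcal G,U)$ given $(F,W)$. Put $\mathcal I=I(U;h,X\mid\mathcal G)$ and $\rho'=\rho(\mathcal G,U)$. Then*
$$c^*\big(\mathcal I+H(z\mid h,X,\mathcal G)\big)\le(1+o(1))\,\mathcal I+e^{o(sL)}(\rho'+e^{-sL}),\tag{5}$$
$$\rho(\mathcal G)\le C(\mathcal I+\rho').\tag{6}$$

The left side of (5) is at least $c^*I(U;h,z,X\mid\mathcal G)$. So a noisy example is worth $c^*$ clean ones for learning $U$, *provided that $\mathcal G$ and $U$ together already give a good classifier*. To meet this condition, we take for $U$ the hidden labels of noisy examples that are already in the data.

*Proof of Theorem 1.* We may assume $m=\lfloor(1-\delta)c^*n\rfloor$, so that $m\gtrsim n/\log n$. For a small constant $\beta>0$ and a large integer constant $M$, put
$$t=\lceil(1+\beta)m/M\rceil,\quad c_1=(1-\beta)c^*,\quad N=\lceil(1+\beta)t/c_1\rceil,\quad N'=\lceil\beta N\rceil.$$

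*Starting point.* Given $Mt$ clean examples, draw $m$ labels from $\pi$ and match each with the next unused example having that value of $z$. By (3), this produces a supervised sample of size $m$, except with probability $e^{-\Omega(m)}$. The $\mathsf B$-part of $\rho(Mt,0)$ is therefore at most $C(R_n(m)+e^{-\Omega(m)})$. Lemma 2(b) gives $\mathsf T\le e^{(\Delta+o(1))L}\mathsf B$. Hence $\rho(Mt,t)\le\rho(Mt,0)$ is negligible.

*Induction step.* Suppose that $k,j\ge t$ and that $\rho(k,j)$ is negligible. We show that $\rho(k-t,\,j+1+N+N')$ is negligible.

Take as base data $k-t$ clean and $j+1$ noisy examples. Let $U$ be the hidden labels of $t$ of these noisy examples. Add $N$ slots. Initially each slot, independently, contains a clean example with probability $c_1$ and is empty otherwise.

Except with probability $e^{-\Omega(t)}$, at least $t$ slots are filled. In that case, removing one noisy example from the data leaves at least $k$ clean and $j$ noisy examples. Apply (5), with a constant in place of $U$, to each of the $t$ hidden labels. Subadditivity of entropy shows that $H(U\mid\text{base},\text{slots})/t$ is negligible.

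Now replace the slots by noisy examples, one at a time. Let $\mathcal G$ consist of the base and all slots other than the current one. The replacement changes the conditional entropy of $U$ by
$$c_1I(U;h,z,X\mid\mathcal G)-I(U;h,X\mid\mathcal G).\tag{7}$$
The data $(\mathcal G,U)$ contain at least $k$ clean examples. Except with probability $e^{-\Omega(t)}$, they contain at least $k+j$ examples in all. By (4), $\rho(\mathcal G,U)$ is negligible. By (5), the quantity (7) has a negligible upper bound, uniformly over the slots.

After all the replacements, the conditional entropy of $U$ is therefore at most $N$ times a negligible quantity. Add $N'$ more noisy examples, one at a time. By the chain rule, one of them has negligible mutual information with $U$ given the data before it. By (6), those data have negligible potential. With (4), this completes the step.

*Conclusion.* After $M$ steps, $\rho(0,j)$ is negligible for
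$$j=t+M(1+N+N')\le(1+o(1))\Big(\frac{1+\beta}M+\frac{(1+\beta)^3}{1-\beta}\Big)\frac m{c^*}.$$
This is at most $n_1$ if $\beta$ is small and $M$ is large. Since $\pi_a\le2W_{aa}$, the Bayes error from $n_1$ noisy examples is at most $2\rho(0,n_1)$. It is negligible uniformly over finitely supported priors.

The randomized rules form a convex, weak-* compact subset of an $L^\infty$ space. Each risk is affine and continuous on this set. By the minimax theorem (Fan, 1953), the minimax risk is attained and equals the supremum of these Bayes risks. ∎

### 4.2 Guarantees under the CSBM

**Theorem 2.** *Fix $\delta\in(0,1)$ and let $\mathcal F_n$ be any covariate family. If*
$$R_n(m)\le e^{-(s+\Delta)L}\quad\text{for some } m\le(1-\delta)\,c^*(s,\Delta)\,n,$$
*then Algorithm 1, with $\eta_n\to0$ slowly enough, satisfies $r(\hat z,z)\le e^{-(1-o(1))sL}$ w.h.p., uniformly over $F\in\mathcal F_n$.*

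The labels $h_i$ are dependent, because each edge serves both of its endpoints. Once the retained nodes are shuffled, however, the law of the training sample depends on the graph only through a $K\times K$ table of counts. Theorem 1 is uniform in $W$, so first-moment bounds on this table suffice. The proof is in Appendix B.

### 4.3 Lower bounds

**Theorem 3.** *Assume $sL\le\log n$. Suppose either that $s>D$ is constant, or that $s\to\infty$ and $\Delta\ge\Delta_0$. Fix $\delta>0$ and let $m\ge(1+\delta)c^*(s,\Delta)n$. There are a constant $\eta>0$ and finite families $\mathcal F_n$ such that $R_n(m)\le e^{-(s+\Delta)L}$ for large $n$, while*
$$\inf_{\hat z}\max_{F\in\mathcal F_n}\mathbb P\big(r(\hat z,z)\ge e^{-(1-\eta)sL}\big)\to1.$$
*If $\Delta\ge\Delta_0$, one can take $R_n(m)=n^{-\omega(1)}$.*

When $s\to\infty$, assuming $\Delta\ge\Delta_0$ loses nothing, since a constant can be moved from $s$ to $\Delta$ without changing the conclusion of Theorem 2.

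We also need the usual genie-aided bound, in a high-probability form. See Abbe (2018) and Asadi et al. (2026) for related converses.

**Proposition 1.** *If $R^*(F)\ge n^{-1+\epsilon}$ for a constant $\epsilon>0$, then every estimator, even one that knows $F$, has $r(\hat z,z)\ge R^*(F)/(20L^2)$ w.h.p.*

### 4.4 Exact recovery and optimal rates

**Corollary 1.** *Fix $\epsilon>0$ and $\delta\in(0,1)$, and set*
$$m^*=\begin{cases}c^*(1,\epsilon)\,n&\text{if }L=\log n,\\ DnL/\log n&\text{if }L=o(\log n).\end{cases}$$
*Exact recovery is possible for every family with $R_n(\lfloor(1-\delta)m^*\rfloor)\le n^{-1-\epsilon}$. Whenever $m^*<n$, this statement is false with $1+\delta$ in place of $1-\delta$.*

*Proof.* Take a small constant $\epsilon'>0$. If $L=\log n$, apply Theorem 2 with $(s,\Delta)=(1+\epsilon',\epsilon-\epsilon')$ and use the continuity of $c^*$. If $L=o(\log n)$, apply it with $s=(1+\epsilon')\log n/L$ and $\Delta=\Delta_0$. In both cases $r<1/n$ w.h.p. The converse is Theorem 3 with $sL=\log n$. ∎

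**Remark 2.** In the symmetric model, with uniform $\pi$ and with $Q$ equal to $p'$ on the diagonal and $q'$ elsewhere,
$$D=\frac{p'-q'}K\log\frac{p'}{q'},\qquad\Delta_0=\frac{(\sqrt{p'}-\sqrt{q'})^2}K.$$
Take $K=2$, $p'=1$, $q'=1/4$ and $L=\log n$. The graph alone leaves $n^{7/8+o(1)}$ nodes misclassified. For exact recovery with $\epsilon\ge1/8$, it is worth $(\frac38\log4)\,n\approx0.52\,n$ labels.

**Corollary 2.** *If $R_n(m)\le e^{-(1-o(1))sL}$ for some $m=o(n/s)$, then some estimator has $r(\hat z,z)\le e^{-(1-o(1))sL}$ w.h.p., uniformly over $\mathcal F_n$.*

*In particular, let $\bar R=\sup_{F\in\mathcal F_n}R^*(F)$, and suppose that the hypothesis holds with $e^{-sL}=\max(\bar R,n^{-2})$. Then, for every constant $\epsilon>0$:*

- *if $\bar R\le n^{-1-\epsilon}$, exact recovery is possible;*
- *if $\bar R\ge n^{-1+\epsilon}$, it is impossible, and the optimal misclustering rate is $\bar R^{\,1+o(1)}$.*

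*Proof.* Let $s\ge s_0>0$. For a small fixed $\eta>0$, apply Theorem 2 with parameters $(1-2\eta)s$ and $\Delta=\eta s_0$, for which $c^*\asymp1/s$. Then let $\eta\to0$ slowly.

For the second part, Lemma 2(a) gives $\bar R\le e^{-\Omega(L)}$. So $s$ is bounded away from zero and $L^2=\bar R^{-o(1)}$. Proposition 1 gives the lower bound. ∎

The condition $m=o(n/s)$ says that $m\log(1/\text{error})$ is small compared with the number of edges.

**Existing theoretical results.** The thresholds cited in the introduction concern given laws or specific families, and several are attained by efficient algorithms. Theorem 2 needs no model for the covariates and allows any diverging degree up to order $\log n$. In return, it assumes that $K$ is fixed and that the graph parameters are known. The rate $c^*$ is a worst case over families, and for a particular family the graph can be worth more.

## 5 Examples

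In both examples, $s$ is as in the second part of Corollary 2. Only a supervised calculation is needed.

**Discrete covariates.** Let $\mathcal F_n$ be any family of product laws on $\{0,1\}^d$ whose coordinate means lie in $[\kappa,1-\kappa]$, for a constant $\kappa>0$. If $d=o(nL)$, both conclusions of Corollary 2 hold.

To see this, choose $\sqrt n\le m=o(n/s)$ with $d/m=o(sL)$. Let $\hat F$ be given by the empirical means, clipped to $[\kappa,1-\kappa]$. By Bernstein's inequality, their total squared error is $O((d+\log^2n)/m)=o(sL)$, except with probability $n^{-\omega(1)}$. For every fixed $k>1$, the order-$k$ Rényi divergences between $F_a$ and $\hat F_a$ are then $o(sL)$ in both directions.

Use Hölder's inequality to pass from $F$ to $\hat F$, then the optimality of the Bayes rule of $\hat F$, and then Hölder's inequality again. This bounds the error of that rule by $e^{o(sL)}R^*(F)^{(1-1/k)^2}$. Let $k\to\infty$ slowly.

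**Semiparametric covariates.** Suppose that the sets $\{f_a\le tf_b\}$, for $F\in\mathcal F_n$ and $t>0$, together with their complements, form a suitably measurable class of VC dimension $O(n^\gamma)$, with $0<\gamma<1$. This covers the logistic model of Weng and Feng in dimension $n^\gamma$, with an arbitrary covariate density. If $\bar R\ge n^{\gamma-1}$, the optimal misclustering rate is $\bar R^{\,1+o(1)}$.

Take $m=\lfloor n/\log^2n\rfloor$. We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With probability $1-n^{-\omega(1)}$, on every set of the class, $F_a$ and its empirical measure are each at most twice the other plus $\alpha=n^{\gamma-1+o(1)}$.

Choose any $\hat F\in\mathcal F_n$ with this property. Then $F_a\le4\hat F_a+3\alpha$ and $\hat F_a\le4F_a+3\alpha$ on the class. Apply the first inequality to the pairwise likelihood ratio tests of $\hat F$, and the second to those of $F$. The Bayes rule of $\hat F$ thus has error at most $C(R^*(F)+\alpha)$, and Corollary 2 applies.

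## 6 Future work

The hard family in Theorem 3 is a noisy linear system over a finite field. This suggests that the exchange rate for polynomial-time procedures is much smaller than $c^*$, and it would be interesting to determine it. Bounded degrees and a growing number of communities also remain open.

# Supplementary Material

Appendices A–D prove Lemma 1, Theorem 2, Theorem 3 and Proposition 1. Appendix E contains the technical lemmas. Throughout, $n$ is large.

## A Proof of Lemma 1

Let $q_{ab}(x)$ and $p_{ab}(x)$ be the predictive densities given $\mathcal G$ and given $(\mathcal G,U)$, so that $\mathbb E[p_{ab}\mid\mathcal G]=q_{ab}$. Write $q_a=q_{aa}$, $q=(q_a)_a$ and $q_{a+}=\sum_bq_{ab}$, and likewise for $p$. By (3),
$$q_{ab}\le\varepsilon_{ab}q_b,\qquad p_{ab}\le\varepsilon_{ab}p_b.$$
Write $\langle\cdot\rangle=\mathbb E\int\cdot\,d\nu$ and $\Phi=\sum_a\varphi(p_{a+},q_{a+})$. Then $\langle\Phi\rangle=\mathcal I$. Since $\varphi(u,v)\ge(\sqrt u-\sqrt v)^2$,
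$$p_{a+}\le2q_{a+}+2\Phi,\qquad q_{a+}\le2p_{a+}+2\Phi.\tag{8}$$

Call $a$ *masked* at $x$ if $q_a<L^2\sum_{b\ne a}\varepsilon_{ab}q_b$. For masked $a$, let $b(a)$ maximize $\varepsilon_{ab}q_b$ over $b\ne a$. Then
$$q_{a+}\le2KL^2\,\varepsilon_{a,b(a)}\,q_{b(a)}.\tag{9}$$
These notions depend only on $(\mathcal G,x)$. Inside $\langle\cdot\rangle$, we may therefore interchange $p_a$ and $q_a$ in sums over masked labels whose weights depend on $(a,b(a))$. Put
$$\Sigma=\sum_{a\text{ masked}}(p_a+q_a),\qquad\Theta=6\Phi+2\Sigma.$$

**Step 1: comparison of the diagonals.** We claim that
$$q_b\le4p_b+\Theta\quad\text{for all }b.\tag{10}$$
This is immediate if $b$ is masked.

Every label $c$ satisfies $p_c\le4q_c+2\Phi+\Sigma$. Indeed, this is clear for masked $c$. For unmasked $c$, it follows from (8) and $q_{c+}\le2q_c$. For unmasked $b$, we get
$$p_{b+}\le p_b+\sum_{c\ne b}\varepsilon_{bc}p_c\le p_b+4q_b/L^2+o(1)(\Phi+\Sigma).$$
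By (8), $q_b\le2p_b+8q_b/L^2+3\Phi+\Sigma$, which gives (10).

**Step 2: a masked label is informative.** Define
$$t_{ab}=\log\frac{e^{-\tau_{ab}L}}{2KL^4\varepsilon_{ab}}-1=(D_{ab}-\tau_{ab}-o(1))L.$$
Let $a$ be masked and let $b=b(a)$. There are two cases.

- If $p_a\ge e^{-\tau_{ab}L}q_b/L^2$, then (9) gives $p_{a+}\ge e^{t_{ab}+1}q_{a+}$. Hence $\varphi(p_{a+},q_{a+})\ge t_{ab}p_a$.
- Otherwise, (10) gives $p_a\le\min\{p_a,e^{-\tau_{ab}L}p_b\}+\Theta/L^2$.

Summing over masked labels,
$$\sum_{a\text{ masked}}t_{a,b(a)}\,p_a\le\Phi+CL\,\mathsf T(p)+C\Theta/L.$$
Let $S$ be the result of applying $\langle\cdot\rangle$ to the left side. It is finite, and $\langle\Sigma\rangle\le CS/L$. Integrating and rearranging gives
$$S\le(1+o(1))\mathcal I+CL\rho',\qquad\langle\Theta\rangle\le C(\mathcal I+\rho').\tag{11}$$
By (10), $(\mathsf B+\mathsf T)(q)\le4(\mathsf B+\mathsf T)(p)+C\Theta$. Together with (11), this proves (6).

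**Step 3: the entropy of the hidden label.** We have
$$H(z\mid h,X,\mathcal G)=\Big\langle\sum_{a,b}q_{ab}\log\frac{q_{a+}}{q_{ab}}\Big\rangle.$$
Let $\mu_a=q_{a+}-\max_bq_{ab}$ and $\zeta=e^{-sL}\sum_aq_{a+}$, so that $\langle\zeta\rangle=e^{-sL}$. The largest entry of row $a$ contributes at most $\mu_a$. For the other entries, use $u\log(\zeta/u)\le\zeta$. Row $a$ then contributes at most
$$\mu_a\big(1+\log_+(q_{a+}/\zeta)\big)+K\zeta.\tag{12}$$
The logarithm is always at most $sL$. For masked $a$, it is at most $((s-D_{a,b(a)})_++o(1))L$, by (9).

If $a$ is unmasked, then
$$\mu_a\le\sum_{b\ne a}\varepsilon_{ab}q_b=\sum_{b\ne a}\min\{\varepsilon_{ab}q_b,\ q_a/L^2\}.$$
If $a$ is masked, then
$$\mu_a\le q_a+\sum_{b,b'\ne a,\ b\ne b'}\min\{\varepsilon_{ab}q_b,\ \varepsilon_{ab'}q_{b'}\}.$$
Every coefficient inside these minima is at most $L^{-2}$. By (10) and Lemma 2(c), in both cases
$$\mu_a\le q_a\mathbf 1\{a\text{ masked}\}+e^{o(L)}\mathsf B(p)+C\Theta/L^2.$$
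Definition (2) gives $(s-D_{ab})_+\le(1/c^*-1)(D_{ab}-\tau_{ab})$. Substituting in (12),
$$H(z\mid h,X,\mathcal G)\le\Big(\frac{1+o(1)}{c^*}-1\Big)S+\frac{Cs}L\langle\Theta\rangle+e^{o(sL)}(\rho'+e^{-sL}).$$
Now (11) and $s\asymp1/c^*$ give (5). ∎

## B Proof of Theorem 2

**Alignment.** By Lemma 3, w.h.p. all the sets $V$ are good. After Step 1 of the algorithm, all the $\tilde z^V$ then agree with $\sigma\circ z$ outside $O(nL^{-1/5})$ nodes, for one common $\sigma\in\mathrm{Aut}$.

It therefore suffices to analyse, for each fixed $\sigma\in\mathrm{Aut}$, the procedure in which $\tilde z^V$ is aligned directly with $\sigma\circ z_V$. Since $\mathcal F_n$ is closed under $\mathrm{Aut}$, we may take $\sigma$ to be the identity. Now $\tilde z^V$ is a function of $(z_V,A_V)$, where $A_V$ is the subgraph on $V$.

**Profiles.** Condition on a good $(z_V,A_V)$ and on $z_i=a$, where $i\notin V$. The coordinates of $Y_i^V$ are independent sums of independent Bernoulli variables, with means $L\lambda_{ak}(1+O(1/J))$.

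A sum of independent Bernoulli variables with total mean $\mu$ and parameters at most $p_0$ equals $y$ with probability at most $e^{-\mu}(\mu/(1-p_0))^y/y!$. Hence
$$\mathbb P(Y_i^V=y\mid z_V,A_V,z_i=a)\le P_a(y)\,e^{C(L+\|y\|_1)/J}.\tag{13}$$

**The table of counts.** Fix a block $B$. Let $N_{ab}$ be the number of retained nodes with $h_i=a$ and $z_i=b$. The following bounds hold for a node whose set $V$ is good.

- By (13) and Stirling's formula, a node of community $b$ receives the label $a\ne b$ with probability at most $e^{-(D_{ab}-o(1))L}$.
- By Chebyshev's inequality, it fails to receive the label $b$ with probability $O(J/L)$.

Apply Markov's inequality, and a union bound over the $J$ blocks. W.h.p., for every $B$, the number $N_0$ of retained nodes is $(1-o(1))n$ and $W=(N_{ab}/N_0)$ belongs to $\mathcal W$, provided that $\eta_n\to0$ slowly enough.

Let $\mathcal E_B$ be the event that these two properties hold for $B$ and that $B^c$ is good. Both $\mathcal E_B$ and $W$ are determined by $(z_{B^c},A_{B^c})$.

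**Classification.** Condition on $(z_{B^c},A_{B^c})$, and assume that $\mathcal E_B$ holds. The covariates outside $B$ remain independent, with laws $F_{z_i}$. By Lemma 4, the law of the training sample is at most a constant times the law of $n_1$ independent noisy examples from $(F,W)$. For $i\in B$, this sample is conditionally independent of $(z_i,X_i,Y_i^{B^c})$.

If $\|y\|_1\le\sqrt J\,sL$, the extra factor in (13) is $e^{o(sL)}$. Larger profiles have probability at most $e^{CL-\sqrt J sL}$, by Chernoff's bound. Theorem 1 therefore shows that $\mathbb P(\hat z_i\ne z_i,\ \mathcal E_B)$ is negligible. Sum over all nodes and apply Markov's inequality with a factor $L=e^{o(sL)}$. ∎

## C Proof of Theorem 3

**Parameters.** Let $(a,b)$ attain the minimum in (2). Since $s>D$, we have $D_{ab}<s$, and $c^*$ is bounded away from one. Decreasing $\delta$ only strengthens the claim, so we may assume that $(1+\delta)c^*\le1$. Put $c'=(1+\delta/2)c^*$.

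Choose constants $\tau\ge0$ and $\eta,\gamma>0$ such that, with $s'=(1-2\eta)s$,
$$c'(s'-\tau)\ge D_{ab}-\tau+3\gamma.\tag{14}$$
If $\tau_{ab}=0$, take $\tau=0$ and $\eta$ small. If $\tau_{ab}>0$, then $s$ is constant. In that case, take $\tau>0$ slightly below $\tau_{ab}$, and then $\eta$ so small that also $s'+E_{ab}(\tau)>s+\Delta$.

Put $\alpha=e^{-s'L}$, $M=\pi_a\alpha n$ and $d=\lfloor c'M\rfloor$. Note that $M\ge\pi_an^{2\eta}$. Let $\mathbb F$ be a finite field whose size $w$ lies between $e^{(s'-\tau)L}$ and $2e^{(s'-\tau)L}$.

**The family.** Let $\Omega=\mathbb F^d\times\mathbb F$. For $\theta\in\mathbb F^d$, let $V_\theta=\{(u,\theta\cdot u):u\in\mathbb F^d\}$. On the covariate space $[K]\sqcup\Omega$, define $F^\theta$ as follows.

- For $k\notin\{a,b\}$, $F_k$ is the point mass at $k$.
- $F_a$ is the point mass at $a$ with probability $1-\alpha$, and is uniform on $V_\theta$ with probability $\alpha$.
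- $F_b$ is uniform on $\Omega$ if $\tau>0$, and uniform on $\Omega\setminus V_\theta$ if $\tau=0$.

Let $\mathcal F_n$ be the closure of $\{F^\theta\}$ under $\mathrm{Aut}$. Call an example or a node *disguised* if its label is $a$ and its covariate lies in $\Omega$.

**The supervised risk.** A labelled sample identifies the element of $\mathrm{Aut}$ by majority vote, except with probability $e^{-\Omega(m)}$. It contains at least $(1+3\delta/4)c^*M$ disguised examples, except with probability $e^{-\Omega(c^*M)}$. Moreover, $\ell$ uniform vectors fail to span $\mathbb F^d$ with probability at most $w^{d-\ell}$. So the learner finds $\theta$ with probability $1-n^{-\omega(1)}$.

If $\tau=0$, it then makes no error. If $\tau>0$, its Bayes rule has error
$$\sum_y\min\{\pi_a\alpha P_a(y),\ \pi_bP_b(y)/w\}\le e^{-(s'+E_{ab}(\tau)-o(1))L},$$
by Lemma 2(a). This proves both claims about $R_n(m)$.

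**The clustering risk.** Let $\theta$ be uniform. Define the apparent labels $z^\circ$ by $z_i^\circ=X_i$ if $X_i\in[K]$, and $z_i^\circ=b$ otherwise. Condition on $z^\circ$, whose class proportions are $\pi+o(1)$ w.h.p. Each node with $z_i^\circ=b$ is then disguised independently, with probability $\alpha'\asymp\alpha$. The set $\mathcal D$ of disguised nodes determines $z$, and $|\mathcal D|=(1+o(1))M$ w.h.p.

Let $\mathbb Q$ be the law under which $A$ is generated from $z^\circ$ and the covariates in $\Omega$ are independent and uniform. Let $\Lambda$ be the joint density of $(\mathcal D,\theta,A,X)$ with respect to the product of counting measure and $\mathbb Q$. Then
$$\Lambda\le w^{-d}\,(\alpha'w)^{|\mathcal D|}\,e^{O(M)}\,\frac{\mathbb P(A\mid z)}{\mathbb P(A\mid z^\circ)}.$$
Here $\mathbb P(A\mid z^\circ)$ denotes the block model likelihood with labels $z^\circ$. The factor $e^{O(M)}$ bounds $(1-1/w)^{-n}$, which arises only when $\tau=0$.

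Given $z$, the logarithm of the last ratio is a sum of independent terms, with mean $(D_{ab}+o(1))|\mathcal D|L$ and variance $O(|\mathcal D|L)$. Also $\alpha'w\asymp e^{-\tau L}$. By Chebyshev's inequality and (14), w.h.p.
$$\log\Lambda\le\big(D_{ab}-\tau-c'(s'-\tau)+o(1)\big)ML\le-2\gamma ML.\tag{15}$$

Fix an estimator, conditioning on its randomization if it has any, and put $k=\lfloor\gamma M/s\rfloor$. Let $\mathcal C(A,X)$ be the set of pairs $(\mathcal D',\theta')$ such that:

- the labelling $z'$ defined by $\mathcal D'$ has $r(\hat z,z')\le k/n$;
- $\theta'$ is the only vector with $X_i\in V_{\theta'}$ for all $i\in\mathcal D'$.

Then $|\mathcal C|\le K!\,(eKn/k)^k\le e^{(\gamma+o(1))ML}$. Changing measure to $\mathbb Q$,
$$\mathbb P\big((\mathcal D,\theta)\in\mathcal C,\ \Lambda\le e^{-2\gamma ML}\big)\le e^{-2\gamma ML}\,\mathbb E_{\mathbb Q}|\mathcal C|\to0.$$
By (15), the true pair lies outside $\mathcal C$ w.h.p. It satisfies the second condition w.h.p., because $|\mathcal D|-d\to\infty$. It must therefore violate the first, so $r(\hat z,z)>k/n\ge e^{-(1-\eta)sL}$ w.h.p. ∎

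## D Proof of Proposition 1

Fix a set $B$ of $\lfloor n/L^2\rfloor$ nodes. Reveal the labels outside $B$, and the labels of the nodes of $B$ that have a neighbour in $B$. For $i\in B$, let $Y_i$ be the profile of $i$ towards $B^c$, and let
$$\beta_i=1-\max_a\mathbb P(z_i=a\mid X_i,Y_i,z_{B^c}).$$

Condition on $z_{B^c}$, whose class proportions are within $n^{-1/3}$ of $\pi$ w.h.p. On $\{\|y\|_1\le\log^2n\}$, the law of $Y_i$ given $z_i=a$ is $1+o(1)$ times the law $P_a$ thinned with retention probability $1-|B|/n$. The remaining mass is $n^{-\omega(1)}$. Thinning cannot decrease the Bayes error, so the $\beta_i$ are i.i.d. with mean at least $(1-o(1))R^*(F)$. Hence $\sum_{i\in B}\beta_i\ge|B|R^*(F)/2$ w.h.p.

Given $z$ and the $\beta_i$, each node of $B$ has a neighbour in $B$ with probability $O(1/L)$. By Markov's inequality, the unrevealed nodes carry at least half of this sum w.h.p.

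Given the data and all other labels, the law of an unrevealed $z_i$ is the posterior defining $\beta_i$, reweighted by
$$\prod_{j\in B\setminus\{i\}}(1-Q_{az_j}L/n)=1-o(1).$$
For each of the $K!$ relabellings of $\hat z$, the number of errors therefore dominates a sum of independent Bernoulli$(\beta_i/2)$ variables over the unrevealed nodes. That sum is at least $|B|R^*(F)/16$ w.h.p. ∎

## E Technical lemmas

**Lemma 2.** *The function $E_{ab}$ is continuous, decreases strictly on $[0,D_{ab}]$, and vanishes at $D_{ab}$. For fixed $\tau\ge0$, and uniformly in $u\in\mathbb R_+^K$:*

*(a) $\sum_y\min\{P_a(y),e^{\tau L}P_b(y)\}=e^{-(E_{ab}(\tau)+o(1))L}$;*

*(b) $\mathsf T(u)\le e^{(\Delta+o(1))L}\,\mathsf B(u)$;*

*(c) $\min\{\varepsilon_{ab}u_b,\varepsilon_{ab'}u_{b'}\}\le e^{o(L)}\mathsf B(u)$ for all $a$ and all $b\ne b'$.*

*Proof.* Let $\Gamma_a(v)=\sum_k\varphi(v_k,\lambda_{ak})$. Stirling's formula gives $P_a(\lfloor Lv\rfloor)=e^{-(\Gamma_a(v)+o(1))L}$, uniformly for bounded $v$.

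The sum inside the braces in (1) equals $\min_v\{(1-t)\Gamma_a(v)+t\Gamma_b(v)\}$. By the convex minimax theorem,
$$E_{ab}(\tau)=\min_v\max\{\Gamma_a(v),\ \Gamma_b(v)-\tau\}.$$
This vanishes exactly when $\tau\ge\Gamma_b(\lambda_a)=D_{ab}$. By (1), $E_{ab}$ is continuous, convex and nonincreasing. The first assertion follows.

For the upper bound in (a), use $\min(x,y)\le x^{1-t}y^t$. For the lower bound, keep only the term $y=\lfloor Lv\rfloor$ at the minimizing $v$.

For (b), sum over $y$ the inequality
$$\min\{u_a,e^{-\tau L}u_b\}\cdot\min\{P_a(y),e^{\tau L}P_b(y)\}\le\min\{u_aP_a(y),u_bP_b(y)\},$$
with $\tau=\tau_{ab}$, and apply (a).

For (c), keep only the term $y=\lfloor L\lambda_a\rfloor$ in $\mathsf B(u)$. ∎

For a set $V$ in Algorithm 1, call a labelling $z'$ of $V$ *admissible* if its class proportions are within $n^{-1/3}$ of $\pi$ and
$$\max_{S,T\subset V}\Big|\sum_{i\in S,\,j\in T}\big(A_{ij}-Q_{z'_iz'_j}L/n\big)\Big|\le C_0n\sqrt L,$$
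where $C_0$ is a large constant. Let $\tilde z^V$ be the first admissible labelling in lexicographic order. Call $V$ *good* if $z_V$ is admissible.

**Lemma 3.** *W.h.p. all the sets $V$ are good. If $V$ is good, then $\tilde z^V$ agrees with $\sigma\circ z_V$ outside $O(nL^{-1/5})$ nodes, for some $\sigma\in\mathrm{Aut}$.*

*Proof.* The first claim follows from Hoeffding's inequality for the proportions, and from Bernstein's inequality with a union bound over the $4^n$ pairs $(S,T)$.

Call $(a,b)$ *heavy* if at least $nL^{-1/5}$ nodes have $\tilde z_i^V=a$ and $z_i=b$. Every row and every column contains a heavy pair. Given two heavy pairs $(a,b)$ and $(a',b')$, apply the admissibility of both labellings to the two corresponding sets of nodes. This gives $|Q_{aa'}-Q_{bb'}|\le2C_0L^{-1/10}$, so $Q_{aa'}=Q_{bb'}$.

The rows of $Q$ are distinct, so no row or column contains two heavy pairs. The heavy pairs thus define a permutation preserving $Q$. It preserves $\pi$ up to $o(1)$, and hence exactly. ∎

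**Lemma 4.** *Draw $n_1=\alpha N_0$ items without replacement, with $\alpha<1$, from a population of $N_0$ items of at most $K^2$ types. Every sequence of types has probability at most $(1-\alpha)^{-K^2}$ times its probability under sampling with replacement.*

*Proof.* Define
$$g(N,k)=\prod_{0\le i<k}\frac{1-i/N}{1-\alpha},\qquad G=\int_0^\alpha\log\frac{1-u}{1-\alpha}\,du.$$
Suppose that type $c$ occurs $N_c$ times in the population and $k_c\le N_c$ times in the sequence. The ratio of the two probabilities is $\prod_cg(N_c,k_c)/g(N_0,n_1)$.

The factors of $g(N,k)$ with $i\ge\alpha N$ are at most one, and the integrand defining $G$ is decreasing. Comparing sums with integrals gives $g(N_c,k_c)\le e^{N_cG}/(1-\alpha)$ and $g(N_0,n_1)\ge e^{N_0G}$. Since $\sum_cN_c=N_0$, the claim follows. ∎
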